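# SHARP BARRIERS FOR UNCERTAINTY QUANTIFICATION – WHEN, AND WITH WHAT PROBABILITY, ALGORITHMS CAN COMPUTE INTERVAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval neural network encloses a pre-trained network between two others, and the gap between them serves as an uncertainty score. Gazdag, Antun and Hansen gave an impossibility theorem for optimal interval networks in linear inverse problems. It excludes success probabilities above $1/2$, for specially built model classes and a small tightness parameter $\beta$. We solve their problem exactly for ReLU networks and every bounded open model class. With $\ell$ samples, the best success probability at componentwise accuracy $\epsilon$ is
$$1\Big/\Big\lceil(\ell-1)\Big(1-\frac{\beta}{2(R-2\epsilon)}\Big)\Big\rceil$$
if $2\epsilon<R-\beta/2$, and $1$ otherwise. Here $R$ is the diameter of the model class along the kernel. Whenever this probability is below one, every algorithm that halts almost surely has worst-case success probability zero. We also treat the interval-arithmetic networks of Oala et al., which the earlier theorem does not cover. For these the barrier occurs on uniformly separated data, throughout the optimal range $\beta<2R$, and even if errors proportional to $\ell$ are tolerated.

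**Contents.** 1. Introduction · 2. Inverse problems and interval neural networks · 3. Main theorems · 4. Connection to previous work · 5. Mathematical preliminaries from the SCI hierarchy · 6. Proofs of the main results · Appendix A. Facts about ReLU networks · References

## 1. Introduction

Oala et al. [13] estimate the uncertainty of a reconstruction network $\Phi$ by training two networks with $\underline\phi\le\Phi\le\overline\phi$. Their loss rewards intervals that are short and contain the training signals. The main theorem of Gazdag, Antun and Hansen [7, Theorem 3.2] concerns this loss. It states that, for $\kappa<1/3$ and $\beta<\sqrt\kappa/(4\sqrt{2N})$, there are classes of training sets in the unit ball of $\mathbb R^N$ on which no algorithm reaches squared error $\kappa/2$ with probability above $1/2$.

That range of $\beta$ shrinks with the dimension, and the statement leaves room for an algorithm that is right half of the time. It also concerns minimisation over all enclosing networks, whereas [13] minimises over intervals of weights, and the two problems have different minimisers. This leads to the following question.

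> *For which parameters can optimal interval networks be computed, how likely can an algorithm be to succeed for the remaining parameters, and what happens for networks with interval weights?*

For the problem of [7] we give an exact formula for the optimal success probability (Theorem 3.1). For the networks of [13] we prove a stronger barrier by a different mechanism (Theorem 3.2). The second result is sharp in the range of $\beta$, and sharp up to factors independent of the sample size in both error and probability. The formula also shows that the two-sample case of the theorem in [7] must be excluded (Remark 3.4). Our proofs do not use that theorem.

### 1.1. Notation

We write $t_+=\sigma(t)=\max\{t,0\}$, applied entrywise to vectors and matrices. Inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $[\ell]=\{1,\dots,\ell\}$. A ReLU network of depth $K$ is a map
$$\Phi=V^{(K)}\circ\sigma\circ\cdots\circ\sigma\circ V^{(1)}:\mathbb R^m\to\mathbb R^N,\qquad V^{(j)}z=W^{(j)}z+b^{(j)}.$$
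Its *architecture* consists of $K$ and the hidden widths, and $\theta_\Phi$ is its list of parameters. The class of networks of depth $K$ and arbitrary widths is $\mathcal{NN}_K$. Throughout, $K\ge2$.

## 2. Inverse problems and interval neural networks

### 2.1. Linear discrete inverse problems

Fix $A\in\mathbb R^{m\times N}$ with $1\le\operatorname{rank}A<N$. The task is to recover $x$ from $Ax$, where $x$ lies in a *model class* $\mathcal U\subset\mathbb R^N$. We allow any non-empty bounded open set $\mathcal U$, and put
$$R=\sup\{\|x-x'\|_\infty:\ x,x'\in\mathcal U,\ Ax=Ax'\}.$$
Then $0<R<\infty$. The supremum is not attained, because $\mathcal U$ is open. For the Euclidean unit ball,
$$R=2\max_c\|\Pi e_c\|_2\ge2\sqrt{1-\operatorname{rank}(A)/N},$$
where $\Pi$ is the orthogonal projection onto $\ker A$ and the $e_c$ are the coordinate vectors.

A *training set* is a list $\mathcal T=((x_i,y_i))_{i=1}^\ell$ with $x_i\in\mathcal U$ and $y_i=Ax_i$. Signals may repeat. The *fibres* of $\mathcal T$ are the classes of indices having the same measurement. A network $\Phi$ is *optimal for* $\mathcal T$ if
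$$\Phi(y_i)\in\{x_j:\ y_j=y_i\}\quad\text{for all }i\in[\ell].\tag{2.1}$$
This is the condition of [7, (2.6)–(2.7)], imposed at the training measurements. Remark A.2 discusses imposing it everywhere.

Under (2.1), the residuals $r_i=x_i-\Phi(y_i)$ satisfy $\|r_i\|_\infty<R$, and every fibre contains an index with residual zero.

### 2.2. Two problems of computing interval neural networks

The *margins* of a pair $(\underline\phi,\overline\phi)$ are $u^+=\overline\phi-\Phi$ and $u^-=\Phi-\underline\phi$. We write $u=(u^+,u^-)$. For $\beta>0$, the loss of [13, 7] is
$$F_{\mathcal T,\beta}(\underline\phi,\overline\phi)=\sum_{i=1}^\ell\sum_{c=1}^N\sum_\pm\Big[\big(\pm r_{i,c}-u_c^\pm(y_i)\big)_+^2+\beta u_c^\pm(y_i)\Big].\tag{2.2}$$

**The free problem** [7] is to minimise (2.2) over all $\underline\phi,\overline\phi\in\mathcal{NN}_K$ with $\underline\phi\le\Phi\le\overline\phi$ on $\mathbb R^m$.

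**The interval-arithmetic problem** [13] is to minimise (2.2) over the following set $\mathcal I(\Phi)$. Choose endpoints $\underline W^{(j)}\le W^{(j)}\le\overline W^{(j)}$ and $\underline b^{(j)}\le b^{(j)}\le\overline b^{(j)}$ in every layer. Omitting the layer index, the first layer computes
$$\overline p=\overline Wy_+-\underline W(-y)_++\overline b,\qquad \underline p=\underline Wy_+-\overline W(-y)_++\underline b.$$
Each later layer receives $\overline z=\sigma(\overline p)$ and $\underline z=\sigma(\underline p)$ from its predecessor and computes
$$\overline p=\overline W_+\overline z-(-\overline W)_+\underline z+\overline b,\qquad \underline p=\underline W_+\underline z-(-\underline W)_+\overline z+\underline b.\tag{2.3}$$
The pair $(\underline\phi,\overline\phi)$ is the pair $(\underline p,\overline p)$ of the last layer. It always encloses $\Phi$.

## 3. Main theorems

### 3.1. Preliminaries

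In either problem, let $\Xi_\beta(\mathcal T,\theta_\Phi)$ be the set of minimisers. A pair $(\underline\psi,\overline\psi)$ is *$\epsilon$-accurate* if
$$\inf_{(\underline\phi,\overline\phi)\in\Xi_\beta(\mathcal T,\theta_\Phi)}\ \max_{i\in[\ell]}\ \max\big\{\|\underline\psi(y_i)-\underline\phi(y_i)\|_\infty,\ \|\overline\psi(y_i)-\overline\phi(y_i)\|_\infty\big\}\le\epsilon.$$
With $\|\cdot\|_2$ in place of $\|\cdot\|_\infty$ we speak of *Euclidean* accuracy. Our impossibility statements imply their Euclidean versions. Accuracy $\delta$ in [7] means Euclidean accuracy $\sqrt\delta$.

### 3.2. Inexactness and the main theorems

An algorithm may read each number in $(\mathcal T,\theta_\Phi)$ to any precision it requests. It either returns a feasible pair or does not halt. Its *worst-case success probability* on a class $\Omega$ is the infimum, over inputs in $\Omega$ and admissible approximations, of the probability of an $\epsilon$-accurate output.

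Let $p(\Omega,\epsilon)$ be the supremum of this quantity over all randomised algorithms. Let $p_{\rm h}(\Omega,\epsilon)$ be the supremum over the *halting* algorithms, meaning those that halt almost surely on every input. Section 5 makes the model precise.

**Theorem 3.1 (The free problem).** *Fix an architecture, $\ell\ge2$ and $\beta,\epsilon>0$. Let $\Omega_\ell$ consist of all $(\mathcal T,\theta_\Phi)$ such that $\mathcal T$ has length $\ell$, and $\Phi$ has this architecture and is optimal for $\mathcal T$. Put*
$$\vartheta=\begin{cases}1-\dfrac{\beta}{2(R-2\epsilon)}&\text{if }2\epsilon<R-\beta/2,\\[1mm]0&\text{otherwise,}\end{cases}\qquad k=\max\{1,\lceil(\ell-1)\vartheta\rceil\}.$$
*Then*
$$p(\Omega_\ell,\epsilon)=1/k.$$
*If $k=1$, a deterministic algorithm is $\epsilon$-accurate on all of $\Omega_\ell$. If $k\ge2$, then $p_{\rm h}(\Omega_\ell,\epsilon)=0$.*

**Theorem 3.2 (The interval-arithmetic problem).** *Suppose $2\le\operatorname{rank}A<N$ and $0<\beta<2R$. There is a constant $C=C(\beta,R)$ with the following property. Let $\epsilon>0$, $n\in\mathbb N$ and $\ell\ge C(1+\epsilon)n$, and fix any architecture with hidden widths at least $2n+5$. Then there are a network $\Phi$ with this architecture and a countable class $\Omega$ of training sets of length $\ell$, each paired with $\Phi$, such that:*

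1. *For every $\mathcal T\in\Omega$, the network $\Phi$ is optimal and (2.2) has a minimiser in $\mathcal I(\Phi)$. All members of $\Omega$ have the same fibres. The distances $\|x_i-x_j\|_2$ for $i\ne j$, and the distances between unequal measurements, are bounded away from zero on $\Omega$.*
2. *We have $p_{\rm h}(\Omega,\epsilon)=0$ and*
$$\frac1{N\ell+1}\le p(\Omega,\epsilon)\le\frac2{n+2}.$$
3. *If algorithms may return arbitrary pairs of continuous maps, then still $p(\Omega,\epsilon)\le2/(n+2)$, and $p_{\rm h}(\Omega,\epsilon)\le2^{-n}$.*

For direct comparison with [7] we record a Euclidean statement.

**Corollary 3.3.** *Let $\ell\ge3$ and $0<\beta\le1/(5\sqrt N)$. For the open unit ball, and for infinitely many open subsets of it, the free problem at Euclidean accuracy $0.6$ has $p\le1/\lceil\ell/2\rceil$ and $p_{\rm h}=0$.*

This covers every $\beta$ allowed in [7]. It also raises the squared error from $\kappa/2<1/6$ to $0.36$.

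### 3.3. Consequences of the main theorems

1. *(The exact threshold.)* For $\ell\ge3$, the free problem can be solved deterministically to accuracy $\epsilon>0$ if and only if
$$\epsilon\ge\frac R2-\frac{(\ell-1)\beta}{4(\ell-2)}.$$
Hence it can be solved to every accuracy, in either norm, if and only if $\beta\ge2R(\ell-2)/(\ell-1)$.

2. *(More data make the worst case worse.)* If $2\epsilon<R-\beta/2$, the optimal success probability in the free problem is asymptotic to $1/(\vartheta\ell)$.

3. *(Unbounded errors on bounded data.)* Theorem 3.2 with $n=1$ excludes every accuracy $\epsilon\le\ell/C-1$, for a network of width seven. This order is optimal. A minimiser has $\beta\|u(y_i)\|_1\le F_{\mathcal T,\beta}(\Phi,\Phi)\le\ell NR^2$, so $(\Phi,\Phi)$ is always $\ell NR^2/\beta$-accurate.

4. *(The range of $\beta$ and the probability in Theorem 3.2 are optimal.)* If $\beta\ge2R$, each summand of (2.2) is smallest at margin zero, so $(\Phi,\Phi)$ is a minimiser. The largest admissible $n$ gives $p=O(1/\ell)$ for fixed $\epsilon$, while $p\ge1/(N\ell+1)$ for every fixed $\Phi$ (Proposition 6.11).

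5. *(Data poisoning.)* The construction for Theorem 3.2 contains $n$ distinguished samples that $\Phi$ reconstructs exactly. By moving other samples arbitrarily little, an attacker can choose which of these $n$ samples receive upper margin zero in a given coordinate, and which receive a margin above $2\epsilon$ (Lemma 6.9).

**Remark 3.4 (Two samples, and distinct signals).** The theorem in [7] is stated for $\ell\ge2$. For $\ell=2$ we have $k=1$ for every $\epsilon$, so that case does not hold for $\mathcal{NN}_K$.

The difficulty lies in the proof of [7, Proposition 6.7]. The pre-trained networks used there send points at distance $O(4^{-n})$ to points a fixed distance apart. Their parameters are therefore unbounded, whereas the argument needs the whole input to converge.

In fact, the free problem is computable whenever the $\ell$ signals are promised to be distinct (Proposition 6.8). Hard classes for it must therefore include inputs with repeated signals. The hard classes of Theorem 3.2 contain no such inputs.

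## 4. Connection to previous work

**Interval neural networks.** The loss and the set $\mathcal I(\Phi)$ are due to Oala et al. [13]. The closest work is [7]. From it we take the free problem, the way errors are measured, and the idea of separating two equal measurements by a small perturbation. The limitations found in [12, 15] concern the propagation of input intervals, which is a different task.

**Generalised hardness of approximation and the SCI hierarchy.** We use the model of computation developed for the Solvability Complexity Index (SCI) hierarchy by Bastounis, Hansen and Vlačić [2]. They obtain barriers by breaking ties between minimisers of convex programs, and Theorem 3.2 uses that idea as well. Barriers for reconstruction maps and for optimisers appear in [3, 5, 8, 11]. In the present problems the reconstruction network is already given.

**Randomised computation with infinite objects.** The link between success probability $1/k$ and a choice among $k$ deterministic procedures is classical in inductive inference [14]. Brattka, Gherardi and Hölzl [4] study hierarchies of success probabilities in computable analysis. Proposition 6.11 uses Hertling's levels of discontinuity [9]. The new step behind Theorem 3.1 is to determine exactly how many candidate interval networks are needed.

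**Convexity.** Non-negative weights make a ReLU network convex in its input [1], and we use the fact that this property survives the widening of weights. Lemma 6.4 is Jensen's inequality with capped weights, of the kind used in zonoid trimming [10].

## 5. Mathematical preliminaries from the SCI hierarchy

### 5.1. Computational problems and $\Delta_1$-information

An input $\iota=(\mathcal T,\theta_\Phi)\in\Omega$ is a point of a Euclidean space. Let $\Lambda$ be the finite set of coordinate functions. The output space $\mathcal M$ consists of the pairs of continuous maps $\mathbb R^m\to\mathbb R^N$, with the $\sigma$-algebra generated by point evaluations.

**Definition 5.1** ([2]). A choice of *$\Delta_1$-information* is a family $\hat\Lambda=\{f_j:f\in\Lambda,\ j\in\mathbb N\}$ of maps $f_j:\Omega\to\mathbb Q$ with $|f_j-f|\le2^{-j}$.

### 5.2. Algorithmic preliminaries

**Definition 5.2** ([2]). A *general algorithm* is a map $\Gamma:\Omega\to\mathcal M\cup\{\mathrm{NH}\}$, where NH denotes non-halting, together with sets of queries $\Lambda_\Gamma(\iota)\subset\hat\Lambda$. The set $\Lambda_\Gamma(\iota)$ is finite if $\Gamma(\iota)\ne\mathrm{NH}$. If $\iota'$ and $\iota$ give the same answers to $\Lambda_\Gamma(\iota)$, then $\Gamma$ has the same queries and the same output on both.

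A *randomised general algorithm* (RGA) is a measurable space of general algorithms with probability measures $\mathbb P_\iota$, $\iota\in\Omega$, subject to two conditions.

- The output $\Gamma(\iota)$ is measurable in $\Gamma$. So is $J_\Gamma(\iota)$, the supremum of the indices of the queries in a fixed enumeration of $\hat\Lambda$.
- If $E$ is an event, and $\iota,\iota'$ give the same answers to $\Lambda_\Gamma(\iota)$ for all $\Gamma\in E$, then $\mathbb P_\iota(E)=\mathbb P_{\iota'}(E)$.

For an RGA and measurable $B\subset\mathcal M$ we write
$$\nu_\iota(B)=\mathbb P_\iota(\Gamma(\iota)\in B),\qquad h(\iota)=\nu_\iota(\mathcal M).$$
Thus $h(\iota)$ is the probability of halting. We prove the main results in the following form.

**Theorem 5.3.** *The results of §3.2 hold in the following sense.*

1. *Each upper bound on $p$ or $p_{\rm h}$ holds for all RGAs, respectively all halting RGAs, on a countable class with a single pre-trained network and for a single choice of $\hat\Lambda$.*
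2. *Each lower bound is attained by a uniform random choice among finitely many general algorithms, which work for every $\hat\Lambda$. If $\beta,\epsilon$ are rational and $R$ is computable, those for Theorem 3.1 are oracle Turing machines returning rational parameters.*

## 6. Proofs of the main results

### 6.1. Preliminary results

**Lemma 6.1.** *For a real vector $\rho$ and $\lambda>0$, the function $t\mapsto\sum_i(\rho_i-t)_+^2+\lambda t$ has a unique minimiser $\mu(\rho,\lambda)$ on $[0,\infty)$. For $\tau\ge0$,*
$$\mu(\rho,\lambda)>\tau\iff\sum_i(\rho_i-\tau)_+>\lambda/2.\tag{6.1}$$
*The minimiser is $1$-Lipschitz in $\rho$ for the maximum norm. If $a\ge1$ entries of $\rho$ are at least $\rho_0$, then $\mu(\rho,\lambda)\ge\rho_0-\lambda/(2a)$.*

*Proof.* The derivative $\lambda-2\sum_i(\rho_i-t)_+$ is continuous and non-decreasing. It increases strictly until it reaches $\lambda$. The unique minimiser is therefore the first $t\ge0$ at which the derivative is non-negative. This gives (6.1), which implies the other two claims. ∎

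For non-empty $S\subset[\ell]$, define $\mu(S)=(\mu^+(S),\mu^-(S))\in[0,\infty)^{2N}$ by
$$\mu_c^\pm(S)=\mu\big((\pm r_{i,c})_{i\in S},\,|S|\beta\big).$$

**Lemma 6.2.** *The free problem has minimisers. They are exactly the feasible pairs with $u(y_i)=\mu(S)$ for every fibre $S$ and every $i\in S$.*

*Proof.* Grouping (2.2) by fibre, coordinate and sign gives a sum of functions as in Lemma 6.1. It remains to attain all their minima at once. Choose $e\in\mathbb R^m$ such that $\langle e,\cdot\rangle$ separates the unequal measurements. Interpolate the required margins by non-negative piecewise affine maps $g^\pm:\mathbb R\to\mathbb R^N$. The maps $\Phi\pm g^\pm(\langle e,\cdot\rangle)$ lie in $\mathcal{NN}_K$ by Lemma A.1. ∎

**Lemma 6.3.** *Suppose $W^{(2)},\dots,W^{(K-1)}\ge0$, and let $(\underline\phi,\overline\phi)\in\mathcal I(\Phi)$. If row $c$ of $W^{(K)}$ is non-negative, then $\overline\phi_c$ is convex. If that row is non-positive, then $\underline\phi_c$ is concave.*

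*Proof.* Each coordinate of $\overline p$ in the first layer is a maximum of affine functions. In the later hidden layers $\overline W\ge W\ge0$, so $\overline p=\overline W\overline z+\overline b$. By induction, all upper activations are convex.

By (2.3), the output in question is $\overline W_c\overline z+\overline b_c$ with $\overline W_c\ge0$ in the first case. It is $\underline W_c\overline z+\underline b_c$ with $\underline W_c\le0$ in the second. ∎

**Lemma 6.4.** *Let $0=s_1<\dots<s_d$ with $d\ge2$, let $\tau>0$, and suppose $\omega:=\tau^{-1}\sum_is_i\in[d-1,d]$. Every convex $f:[0,s_d]\to\mathbb R$ satisfies*
$$\sum_{i=1}^df(s_i)\ge\omega f(\tau)+(d-\omega)f(0).$$

*Proof.* Apply Jensen's inequality with weight $(\omega-d+1)/\omega$ at $s_1$ and weight $1/\omega$ at each other point. The weighted mean is $\tau$. ∎

### 6.2. Persistence of outputs – the key to the impossibility statements

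**Lemma 6.5.** *Every countable $\Omega$ has $\Delta_1$-information $\hat\Lambda$ such that the following holds for every RGA and every convergent sequence $\iota_j\to\iota$ in $\Omega$.*

1. *There are numbers $\delta_j\to0$ with $\nu_{\iota_j}(B)\ge\nu_\iota(B)-\delta_j$ for all measurable $B\subset\mathcal M$.*
2. *If each element of $\mathcal M$ lies in only finitely many of the measurable sets $G_j$, then*
$$\liminf_j\big(h(\iota_j)-\nu_{\iota_j}(G_j)\big)\ge h(\iota).$$

*Proof.* Choose $\alpha\in(0,1)$ such that none of the countably many numbers $2^if(\iota')+\alpha$, with $i\in\mathbb N$, $f\in\Lambda$ and $\iota'\in\Omega$, is an integer. Set $f_i=2^{-i}\lfloor2^if+\alpha\rfloor$. This is $\Delta_1$-information, and each $f_i$ is locally constant on $\Omega$.

Given $\delta>0$, choose $J$ with $\mathbb P_\iota(\Gamma(\iota)\ne\mathrm{NH},\ J_\Gamma(\iota)>J)<\delta$. For large $j$, the first $J$ queries have the same answers at $\iota_j$ and $\iota$. For any $B$, the event
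$$E=\{\Gamma:\ \Gamma(\iota)\in B,\ J_\Gamma(\iota)\le J\}$$
then has the same probability under $\mathbb P_{\iota_j}$ and $\mathbb P_\iota$, and $\Gamma(\iota_j)=\Gamma(\iota)$ on $E$. Hence $\nu_{\iota_j}(B)\ge\nu_\iota(B)-\delta$, which proves (1).

For (2), dominated convergence gives $\nu_\iota(G_j)\to0$. Apply (1) with $B=\mathcal M\setminus G_j$. ∎

Only local constancy was used. If the approximations should themselves be admissible inputs, as in [7, §3.2], one can replace each rounded vector by a fixed member of $\Omega$ with that rounding.

### 6.3. The free problem

**Proposition 6.6.** *Measure accuracy in a norm $\|\cdot\|$ equal to $\|\cdot\|_\infty$ or $\|\cdot\|_2$. Suppose that $x_0,x_0+v\in\mathcal U$, $Av=0$, $a\in\{1,\dots,\ell-2\}$ and*
$$\Big\|\Big(v-\frac{(\ell-1)\beta}{2a}\mathbf 1\Big)_+\Big\|>2\epsilon.\tag{6.2}$$
*Then $p\le1/(\ell-a)$ and $p_{\rm h}=0$ on a subclass of $\Omega_\ell$, in the sense of Theorem 5.3(1).*

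*Proof.* Choose $0<\alpha_1<\dots<\alpha_a\le1$ so close to $1$ that all $x_0+\alpha_iv$ lie in $\mathcal U$ and (6.2) holds for $\alpha_1v$. Write the left side of (6.2), with $\alpha_1v$ in place of $v$, as $2\epsilon+\chi$, where $\chi>0$.

Choose $w$ with $Aw\ne0$ and $x_0+[0,1]w\subset\mathcal U$, and choose $e$ with $\langle e,Aw\rangle=1$. Put $y_0=Ax_0$ and
$$\Phi(y)=x_0+\sigma(\langle e,y-y_0\rangle)\,w.$$
This network needs one neuron per hidden layer, so it fits every architecture. It satisfies
$$\Phi(y_0+tAw)=x_0+tw\qquad(0\le t\le1).\tag{6.3}$$

Let $q=\ell-a-1$. For $t\in(\{0\}\cup\{2^{-j}:j\in\mathbb N\})^q$, let $\mathcal T(t)$ have the signals
$$x_0+\alpha_1v,\ \dots,\ x_0+\alpha_av,\qquad x_0,\qquad x_0+t_1w,\ \dots,\ x_0+t_qw.$$
By (6.3), $\Phi$ is optimal for all these training sets. Equip this countable class with the information of Lemma 6.5, and consider an RGA with worst-case success probability $\pi$.

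Suppose $t_i=0$. Let $\mathcal T_j$ be obtained from $\mathcal T(t)$ by changing $t_i$ to $2^{-j}$. In $\mathcal T_j$, the fibre at $y_0$ has at most $\ell-1$ elements and contains the residuals $\alpha_1v,\dots,\alpha_av$. By Lemmas 6.1 and 6.2, every minimiser has $\|u^+(y_0)\|\ge2\epsilon+\chi$.

All residuals at $y_0+2^{-j}Aw$ vanish, so the optimal margins there are zero. Every $\epsilon$-accurate output for $\mathcal T_j$ therefore lies in
$$G_j=\big\{\|u^+(y_0)\|\ge\epsilon+\chi,\ \ \|u^+(y_0+2^{-j}Aw)\|\le\epsilon\big\}.$$
A continuous pair lies in only finitely many $G_j$. Lemma 6.5(2) gives
$$\liminf_jh(\mathcal T_j)\ge h(\mathcal T(t))+\pi.\tag{6.4}$$

If the algorithm is halting, then $h\equiv1$ and (6.4) forces $\pi=0$. In general, start from $h(\mathcal T(0))\ge\pi$ and apply (6.4) to $t_1,\dots,t_q$ in turn. For any $\delta>0$ this produces an input with $1\ge h\ge(q+1)\pi-\delta$. Hence $\pi\le1/(\ell-a)$. ∎

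**Remark 6.7 (Other conventions in [7]).** The proof is unchanged if repeated samples count only once in the loss, since it uses only an upper bound on the size of the fibre at $y_0$.

It also applies to any class of continuous networks that satisfies [7, Assumption 2.1] and contains a network obeying (6.3). For any $x'$, that assumption supplies an enclosing pair with values $\min\{x',x_0\}$ and $\max\{x',x_0\}$ at $y_0$ and with zero margins at the other measurements. If $S$ is the fibre at $y_0$, then $\mu^+(S)$ and $\mu^-(S)$ have disjoint supports. The choice $x'=x_0+\mu^+(S)-\mu^-(S)$ therefore replaces the interpolation step in Lemma 6.2.

**Proposition 6.8.** *Let $k$ be as in Theorem 3.1. There is a deterministic procedure which, on every input in $\Omega_\ell$, proposes between one and $k$ feasible pairs, the last of which is $\epsilon$-accurate. On inputs with pairwise distinct signals, a deterministic algorithm returns an $\epsilon$-accurate pair.*

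The procedure need not recognise which proposal is the last.

*Proof.* **Step 1: wide and narrow sets.** The residuals can be computed to any precision and have maximum norm below $R$. We can therefore find a rational $\eta\in(0,\epsilon)$ with $\max_i\|r_i\|_\infty<R-\eta$.

Using Lemma 6.1, compute for each non-empty $S\subset[\ell]$ a non-negative rational vector $\tilde\mu(S)$ with $\|\tilde\mu(S)-\mu(S)\|_\infty\le\eta/4$. Call $S$ *wide* if $\|\tilde\mu(S)\|_\infty>2\epsilon-\eta/2$, and *narrow* otherwise. These labels are never revised. They satisfy
$$S\text{ wide}\ \Rightarrow\ \|\mu(S)\|_\infty>2\epsilon-\eta,\qquad S\text{ narrow}\ \Rightarrow\ \|\mu(S)\|_\infty\le2\epsilon-\eta/4.$$

Suppose a wide set $S$ is a union of $f$ fibres. At least $f$ of its residuals vanish. Applying (6.1) with $\tau=2\epsilon-\eta$ gives $|S|\beta/2<(|S|-f)(R-2\epsilon)_+$. Hence
$$\vartheta>0\quad\text{and}\quad f<\vartheta|S|.\tag{6.5}$$

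**Step 2: approximating the fibres.** Reading the input gives nested closed rational boxes $Q_i^j\ni y_i$ that shrink to $y_i$ as $j\to\infty$. At time $j$, join two indices if their boxes meet, and call the connected components *blocks*. Blocks are unions of fibres and can only split as time passes. Eventually they equal the fibres.

Fix an enumeration of $\mathbb Q^m$. Keep the time $j$ only if one of the first $j$ vectors $e$ makes the intervals $\langle e,Q_i^j\rangle$ and $\langle e,Q_{i'}^j\rangle$ disjoint whenever $i,i'$ lie in different blocks. All large times are kept. Number the kept times as stages $0,1,2,\dots$.

**Step 3: the proposals.** Make a proposal at stage $0$, and at every stage at which the collection of wide blocks changes.

To build it, assign the target $\tilde\mu(S)$ to each wide block $S$, and the target $(\epsilon-\eta/4)\mathbf 1$ to each narrow block. Choose a non-negative piecewise affine map $g=(g^+,g^-)$ with rational data that equals the target of $S$ on $\langle e,Q_i^j\rangle$ for all $i\in S$.

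Choose a rational $\delta>0$ with $2\delta(1+\|y_i\|_1)\le\eta/4$ for all $i$. Lemma A.1 provides a rational network $\tilde\Phi$ with $\|\tilde\Phi(y)-\Phi(y)\|_\infty\le\delta(1+\|y\|_1)$ on $\mathbb R^m$. Propose the pair
$$\tilde\Phi(y)\pm\Big(\delta(1+\|y\|_1)\mathbf 1+g^\pm(\langle e,y\rangle)\Big).$$
It is feasible. At each $y_i$, its margins exceed the target by amounts in $[0,\eta/4]$.

At the last proposal, the wide blocks are exactly the wide fibres. On those fibres the error is at most $\eta/2$. At every other index, the proposed margins lie in $[\epsilon-\eta/4,\epsilon]$ and the optimal margins lie in $[0,2\epsilon-\eta/4]$. So the last proposal is $\epsilon$-accurate.

**Step 4: counting proposals.** If no block is ever wide, there is one proposal. Otherwise, let $S_1,\dots,S_q$ be the inclusion-maximal sets among the wide blocks of all stages. They are disjoint, since any two blocks are nested or disjoint. Let $S_i$ contain $f_i$ fibres, and put $f=\sum_if_i$. Say that $S_i$ is *born* at the first stage at which it is a block.

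At each proposal after stage $0$, either some $S_i$ is born, or a block contained in some $S_i$ splits. Indeed, a wide block can disappear only by splitting. A new wide block is either one of the $S_i$ or a proper subset of an $S_i$ born earlier, and in the latter case it arises from a split inside $S_i$.

Splits inside $S_i$ occur at no more than $f_i-1$ stages. If births occur at $q'$ stages after stage $0$, the number of proposals is thus at most
$$1+q'+f-q.$$

Suppose first that the $S_i$ do not cover $[\ell]$. Then $q'\le q$, and (6.5) gives $f<\vartheta(\ell-1)$. The count is at most $1+f\le k$.

Suppose next that they cover $[\ell]$. We claim that $q'\le q-1$. This is clear if all births occur at stage $0$. Otherwise consider a set $S_i$ born last. At the preceding stage, the block containing $S_i$ meets another set $S_{i'}$, which therefore has not yet been born. So $S_i$ and $S_{i'}$ are born together, and the claim follows. The count is now at most $f$. By (6.5), $f-1<\vartheta\ell-1\le\vartheta(\ell-1)$, so $f\le k$.

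**Step 5: distinct signals.** If the signals are distinct, then $\Phi(y_i)=x_{j(i)}$ for a unique index $j(i)$. It is found by increasing the precision until all other indices are excluded. By (2.1), $y_i=y_{i'}$ if and only if $j(i)=j(i')$. The fibres are thus known. Wait for a stage at which the blocks equal the fibres, and return the pair constructed as in Step 3. ∎

### 6.4. The interval-arithmetic problem

Assume the hypotheses of Theorem 3.2. We build a network for which the relevant margins are forced to be convex. A margin needed at an interior point of a segment must then extend towards one end of the segment. We arrange a tie between the two ends, and do so on $n$ separate segments.

**Constants.** Put
$$\gamma=\frac{R-\beta/2}{3},\qquad D=\max\Big\{6,\Big\lceil\frac{4\epsilon}\gamma\Big\rceil\Big\},\qquad a=\Big\lceil\frac{\beta(D+1)}{2\gamma}\Big\rceil,\qquad L=D+1+a.$$
Then $L\le C(1+\epsilon)$ for a constant $C=C(\beta,R)$. This is the constant of the theorem, so $\ell\ge nL$.

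Choose $x_0,x_0+v\in\mathcal U$ and a coordinate $c_*$ with $Av=0$ and $v_{c_*}>R-\gamma$. Choose distinct $\alpha_1,\dots,\alpha_a\in(0,1]$ with $x_0+\alpha_jv\in\mathcal U$ and $\alpha_jv_{c_*}\ge R-\gamma$.

Take $w_1,w_2$ with $Aw_1,Aw_2$ linearly independent, and set
$$X(z)=x_0+z_1w_1+z_2w_2,\qquad Y(z)=AX(z),\qquad z\in E:=[-1,1]^2.$$
After shrinking $w_1,w_2$, all $X(z)$ and $X(z)+\alpha_jv$ lie in $\mathcal U$. Let $Z:\mathbb R^m\to\mathbb R^2$ be an affine left inverse of $Y$.

**Chords of a parabola.** For $g\in[n]$, let $\xi_g=(2g-1)/(4n)$ and $\xi_g'=g/(2n)$. Define
$$P_g(t)=(1-t)\big(\xi_g,\xi_g^2\big)+t\big(\xi_g',(\xi_g')^2\big)\qquad(0\le t\le1),$$
$$q_g(z)=z_2-(\xi_g+\xi_g')z_1+\xi_g\xi_g',\qquad \lambda_g(z)=\frac{z_1-\xi_g}{\xi_g'-\xi_g}.$$
Also fix $\ell-nL$ distinct *padding points* $(\xi,\xi^2)$ with $-1\le\xi\le0$.

Since $q_g(\xi,\xi^2)=(\xi-\xi_g)(\xi-\xi_g')$, the function $q_g$ vanishes on chord $g$ and is positive on the other chords and at the padding points. Define the *tilted chords*
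$$P_1^\delta(t)=P_1(t)-(0,\delta t),\qquad0\le\delta\le\delta_0,$$
where $\delta_0\in(0,1]$ is so small that $q_g>0$ on all of them for $g\ne1$.

**The network.** Consider the neurons
$$H_g^0=\sigma(\lambda_g-Mq_g),\qquad H_g^1=\sigma(1-\lambda_g-Mq_g),\qquad H^*=\sigma(-q_1).$$
At $P_g(t)$, the first two equal $t$ and $1-t$. By compactness, we can choose $M$ so large that they vanish on the other chords, at the padding points and, if $g\ne1$, on the tilted chords. The neuron $H^*$ equals $\delta t$ at $P_1^\delta(t)$. It vanishes on all untilted chords and at the padding points.

The first hidden layer of $\Phi$ consists of these $2n+1$ neurons and the four neurons $\sigma(1\pm z_1)$, $\sigma(1\pm z_2)$, all evaluated at $z=Z(y)$. Further hidden layers copy these values with identity weights. Unused neurons have zero parameters.

Let $\varsigma_c=+$ if $v_c\ge0$, and $\varsigma_c=-$ otherwise. On $E$ we have
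$$z_j=\sigma(1+z_j)-1=1-\sigma(1-z_j).$$
We can therefore choose output weights on the last four neurons, and an output bias, so that the non-zero entries of row $c$ have sign $\varsigma_c$ and
$$\Phi(Y(z))=X(z)\qquad(z\in E).$$
All other output weights are zero. By Lemma 6.3, every pair in $\mathcal I(\Phi)$ has the property that
$$f_c:=u_c^{\varsigma_c}\circ Y\ \text{ is convex and non-negative on }E.\tag{6.6}$$
We write $f=f_{c_*}$, and use the same notation for arbitrary pairs in $\mathcal M$.

**The training sets.** Let $t_i=(i-1)/D^3$ for $1\le i\le D-2$, and let $t_{D-1}=1/2$ and $t_D=1$. Their sum $\Sigma$ lies in $[3/2,19/12)$. Put
$$t^-=\frac{\Sigma-1}{D-2},\qquad\bar t=\frac\Sigma D,\qquad t^+=\frac\Sigma{D-1}.$$
Since $D\ge6$,
$$t_{D-2}<t^-<\frac1D<\bar t<t^+<\frac2D<t_{D-1}.\tag{6.7}$$

For $\tau\in[t^-,t^+]^n$, the training set $\mathcal T(\tau)$ contains the signal $X(z)$ for each padding point $z$. For each $g\in[n]$ it also contains the *group*
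$$X(P_g(t_i))\ \ (i\in[D]),\qquad X(P_g(\tau_g)),\qquad X(P_g(\tau_g))+\alpha_jv\ \ (j\in[a]).$$
We call the $P_g(t_i)$ *simple points* and $P_g(\tau_g)$ the *centre*.

Let $\mathcal T^0=\mathcal T(t^-,\dots,t^-)$. Obtain $\mathcal T^\delta$ from $\mathcal T^0$ by replacing $P_1$ with $P_1^\delta$ throughout the first group, except in the signal $X(P_1(1))$, which stays fixed. Finally, let
$$\Omega=\{\mathcal T(\tau):\tau\in([t^-,t^+]\cap\mathbb Q)^n\}\cup\{\mathcal T^\delta:\delta\in(0,\delta_0]\cap\mathbb Q\}.$$

The network $\Phi$ is optimal for every member of $\Omega$. The only non-zero residuals are the vectors $\alpha_jv$ at the centres. By (6.7), the first coordinates of the simple points, centres and padding points are uniformly separated. Since the $\alpha_j$ are fixed, distinct and positive, the claims about fibres and distances in Theorem 3.2(1) follow.

**Lemma 6.9.** *Every member of $\Omega$ has a minimiser in $\mathcal I(\Phi)$. All minimisers satisfy the following.*

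1. *For $\mathcal T(\tau)$ with $\tau_g<\bar t$, we have $f(P_g(1))=0$.*
2. *For $\mathcal T(\tau)$ with $\tau_g>\bar t$, we have $f(P_g(1))\ge\gamma/t^+>2\epsilon$.*
3. *For $\mathcal T^\delta$ with $\delta>0$, we have $f(P_1(0))=f(P_1(1))=0$ and $f(P_1^\delta(1/2))\ge\gamma/(2t^-)>2\epsilon$.*

*Proof.* To each group we attach a segment with a coordinate $s$, as in the table. The segment carries the centre and $d$ simple points, one of which has $s=0$. Let $s_*$ be the coordinate of the centre. Let $\omega$ be the sum of the coordinates of the simple points on the segment, divided by $s_*$.

| Group | Segment | $s$ | $d$ | $\omega$ | Feature |
|---|---|---|---|---|---|
| untilted, $\tau_g\le\bar t$ | $P_g([0,1])$ | $1-t$ | $D$ | $(D-\Sigma)/(1-\tau_g)$ | $H_g^1$ |
| untilted, $\tau_g>\bar t$ | $P_g([0,1])$ | $t$ | $D$ | $\Sigma/\tau_g$ | $H_g^0$ |
| tilted | $P_1^\delta([0,\frac12])$ | $t$ | $D-1$ | $D-2$ | $H^*/\delta$ |

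In each row $\omega\in[d-1,d]$, and $\omega<d$ unless $\tau_g=\bar t$. In the first row this holds because $\omega$ increases with $\tau_g$, equals $D-1$ at $(\Sigma-1)/(D-1)<t^-$, and equals $D$ at $\bar t$. The other rows are immediate. In each row, the feature equals $s$ on the segment and vanishes at all training points off it.

Fix a segment and a coordinate $c$. Let $\zeta$ be the value of $f_c$ at the centre, and $\zeta_0$ its value at $s=0$. Consider the terms of (2.2) that belong to this segment, this coordinate and the sign $\varsigma_c$. By (6.6) and Lemma 6.4, their sum is at least
$$\sum_{j=1}^a(\alpha_j|v_c|-\zeta)_+^2+\beta(a+1+\omega)\zeta+\beta(d-\omega)\zeta_0.\tag{6.8}$$
By Lemma 6.1, the part depending on $\zeta$ has a unique minimiser $\mu_{g,c}\ge0$. The last term of (6.8) is non-negative, as are all terms of (2.2) not counted in one of these sums.

All these lower bounds can be attained together. Keep every bias and every hidden weight as a one-point interval. For each $g$ and $c$, widen the output weight of the neuron in the table in the direction $\varsigma_c$, so that it contributes $\mu_{g,c}/s_*$ times the feature to $f_c$. Then $f_c=\mu_{g,c}s/s_*$ on the segment of group $g$, and all uncounted terms vanish. This pair is therefore a minimiser.

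It follows that every minimiser attains each of the bounds. Thus $f=0$ at training points on no segment, and $f=0$ at $s=0$ whenever $\omega<d$. At each centre, Lemma 6.1 gives
$$f=\mu_{g,c_*}\ge R-\gamma-\frac{\beta(a+1+D)}{2a}\ge R-2\gamma-\frac\beta2=\gamma.$$
This proves (1) and the equalities in (3).

When $f=0$ at $s=0$, convexity gives $f\ge\gamma s/s_*$ for $s\ge s_*$. This yields the lower bounds in (2) and (3). By (6.7), both exceed $\gamma D/2\ge2\epsilon$. ∎

The minimiser just constructed widens only the last layer. The lemma and the next proposition therefore also hold when only the last few layers are trained, as suggested in [13].

**Proposition 6.10.** *With the information of Lemma 6.5, the upper bounds in Theorem 3.2(2) and (3) hold.*

*Proof.* Consider an RGA with worst-case success probability $\pi$.

**Halting algorithms with outputs in $\mathcal I(\Phi)$.** Take rational $\delta_j\downarrow0$, so that $\mathcal T^{\delta_j}\to\mathcal T^0\in\Omega$. By Lemma 6.9(3), an $\epsilon$-accurate output for $\mathcal T^{\delta_j}$ has $f\le\epsilon$ at both ends of the first chord. By (6.6), the same bound holds at its midpoint. The output therefore lies in
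$$G_j=\Big\{f(P_1(\tfrac12))\le\epsilon,\ \ f(P_1^{\delta_j}(\tfrac12))\ge\frac\gamma{2t^-}-\epsilon\Big\}.$$
Since $\gamma/(2t^-)>2\epsilon$, a continuous pair lies in only finitely many $G_j$. Lemma 6.5(2) with $h\equiv1$ gives $\pi=0$.

**Arbitrary outputs.** Let $B_g^+=\{f(P_g(1))>\epsilon\}$ and $B_g^-=\mathcal M\setminus B_g^+$. By Lemma 6.9, an $\epsilon$-accurate output for $\mathcal T(\tau)$ lies in $B_g^+$ if $\tau_g>\bar t$, and in $B_g^-$ if $\tau_g<\bar t$.

Fix $\eta>0$. Start with $\iota_0=\mathcal T(\bar t,\dots,\bar t)$ and $C_0=\mathcal M$. Given $\iota_{g-1}$ and $C_{g-1}$, choose the sign for which $C_g=C_{g-1}\cap B_g^\pm$ satisfies
$$\nu_{\iota_{g-1}}(C_g)\le\tfrac12\nu_{\iota_{g-1}}(C_{g-1}).$$
Obtain $\iota_g$ by moving $\tau_g$ from $\bar t$ by a small rational amount in the direction of that sign. Accurate outputs for $\iota_g$ lie in $C_g$, so $\nu_{\iota_g}(C_g)\ge\pi$. This also holds for $g=0$.

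Write $e_g=\nu_{\iota_g}(\mathcal M\setminus C_g)$, so that $e_0=0$. If the move is small enough, Lemma 6.5(1) gives
$$e_g\ge e_{g-1}+\tfrac12\nu_{\iota_{g-1}}(C_{g-1})-\eta.\tag{6.9}$$
Summing, we get $1\ge\pi+e_n\ge\pi+n\pi/2-n\eta$. As $\eta$ is arbitrary, $\pi\le2/(n+2)$.

If the algorithm is halting, then $\nu_{\iota_g}(C_g)=1-e_g$, and (6.9) reads $1-e_g\le\frac12(1-e_{g-1})+\eta$. Hence $\pi\le2^{-n}+2\eta$, and so $\pi\le2^{-n}$. ∎

The matching algorithm uses three standard facts about semialgebraic sets [6, Chapters 3, 4 and 6]:

- A semialgebraic family of non-empty sets has a semialgebraic selection.
- The domain of a semialgebraic map splits into finitely many semialgebraic pieces on each of which the map is continuous.
- A non-empty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

**Proposition 6.11.** *Fix any ReLU network $\Phi$. Let $\Omega'$ be any class of training sets of length $\ell$ for which (2.2) has a minimiser in $\mathcal I(\Phi)$. Then $p(\Omega',\epsilon)\ge1/(N\ell+1)$ for every $\epsilon>0$.*

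*Proof.* Identify a training set with its signals, a point of $\mathbb R^{N\ell}$. The loss is a semialgebraic function of the signals and the interval endpoints. The set $S_0\subset\mathbb R^{N\ell}$ on which a minimiser exists is therefore semialgebraic, and there is a semialgebraic choice $s$ of optimal endpoints on $S_0$.

Let $S_{j+1}$ be the semialgebraic set of discontinuity points of $s|_{S_j}$. Split $S_j$ into finitely many pieces on which $s$ is continuous. Each point of $S_{j+1}$ lies in $\overline S\setminus S$ for one of the pieces $S$. The dimension thus drops at each step, and $S_{N\ell+1}=\emptyset$.

For $0\le j\le N\ell$, let $\Gamma_j$ read the signals with increasing precision. It stops as soon as some pair in $\mathcal I(\Phi)$ is $\epsilon$-accurate for all members of $S_j$ compatible with the answers. It then returns such a pair, chosen by a fixed rule. This is a general algorithm.

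Suppose $\mathcal T\in S_j\setminus S_{j+1}$. Then $s|_{S_j}$ is continuous at $\mathcal T$, and interval arithmetic is jointly continuous in its argument and the endpoints. Hence $s(\mathcal T)$ eventually meets the stopping condition. So $\Gamma_j$ halts, and its output is accurate for $\mathcal T$. Choosing $j$ uniformly at random proves the claim. ∎

### 6.5. Proof of Theorem 5.3

*The statements of Theorem 3.1.* Choose $j\in[k]$ uniformly and return the $j$th proposal of Proposition 6.8. If there is no such proposal, run forever. This succeeds with probability at least $1/k$, and is deterministic when $k=1$. Every step is effective if $\beta,\epsilon$ are rational and $R$ is computable.

Now let $k\ge2$ and $a=\ell-k$. Since $\vartheta<1$, we have $1\le a\le\ell-2$. The inequality $k-1<(\ell-1)\vartheta$ is equivalent to
$$R-\frac{(\ell-1)\beta}{2a}>2\epsilon.$$
By the definition of $R$, there are $x_0,x_0+v\in\mathcal U$ with $Av=0$ and one coordinate of $v$ arbitrarily close to $R$. So (6.2) holds in the maximum norm. Proposition 6.6 gives $p\le1/k$ and $p_{\rm h}=0$.

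*The statements of Theorem 3.2.* These follow from the construction in §6.4, Lemma 6.9, and Propositions 6.10 and 6.11.

*The statements of Corollary 3.3.* Take $v\in\ker A$ with $\|v\|_2<2$ close to $2$. After changing its sign if necessary, $\|v_+\|_2>1.41$. Let $x_0=-v/2$ and $a=\lfloor\ell/2\rfloor$. Then $(\ell-1)\beta/(2a)\le\beta$, so the Euclidean norm in (6.2) exceeds $1.41-\beta\sqrt N>1.2$. Apply Proposition 6.6 to any open subset of the ball containing $\pm v/2$. ∎

## Appendix A. Facts about ReLU networks

**Lemma A.1.**

1. *The class $\mathcal{NN}_K$ is a vector space. It contains $y\mapsto\|y\|_1\mathbf 1$, and it contains $y\mapsto g(\langle e,y\rangle)$ for every continuous piecewise affine $g:\mathbb R\to\mathbb R^N$ with finitely many pieces.*
2. *Let $\Phi,\tilde\Phi$ have the same architecture. If their parameters are bounded by $B$ in absolute value and differ by at most $\delta$, then*
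$$\|\Phi(y)-\tilde\Phi(y)\|_\infty\le C'\delta(1+\|y\|_1)\qquad(y\in\mathbb R^m),$$
*where $C'$ can be computed from $B$ and the architecture.*

*Proof.* Linear combinations are formed by placing networks side by side. The map $g$ is an affine map plus finitely many vector multiples of functions $\sigma(t-t_j)$, and $|t|=\sigma(t)+\sigma(-t)$. The identity $t=\sigma(t)-\sigma(-t)$ represents the affine part at depth two and allows the depth to be increased. This proves (1).

For (2), use induction over the layers. Every activation is bounded by a computable multiple of $1+\|y\|_1$, the map $\sigma$ is $1$-Lipschitz, and
$$(Wz+b)-(\tilde W\tilde z+\tilde b)=(W-\tilde W)z+\tilde W(z-\tilde z)+(b-\tilde b).\qquad∎$$

**Remark A.2 (Optimality away from the data).** In [7, (2.7)], the value $\Phi(y)$ is required to minimise $z\mapsto\min_i\|z-x_i\|_2+\|Az-y\|_2$ for every $y\in\mathbb R^m$. This implies (2.1), so our algorithms cover all such inputs.

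For general $A$ the global requirement is too restrictive. If $\|A\|<1$, every minimising $z$ is one of the $x_i$. A continuous $\Phi$ is then constant, and all measurements coincide.

If $AA^\top\succeq I$, for instance if $A$ has orthonormal rows, Proposition 6.6 holds under the global requirement too, for hidden widths at least $2m$. Take $w\perp\ker A$ and use the affine network $\Phi(y)=x_0+A^\dagger(y-y_0)$, where $A^\dagger$ is the pseudoinverse. It satisfies (6.3). Since $\|A^\dagger\|\le1$, for all $z$ and $i$ we have
$$\|z-x_i\|_2+\|Az-y\|_2\ge\|A^\dagger(y-y_i)\|_2=\|\Phi(y)-\Phi(y_i)\|_2.$$
Moreover $A\Phi(y)=y$, and each $\Phi(y_i)$ is a training signal. Hence $z=\Phi(y)$ attains the minimum.

## References

[1] B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. In *International Conference on Machine Learning*, 2017.

[2] A. Bastounis, A. C. Hansen and V. Vlačić. The extended Smale's 9th problem – On computational barriers and paradoxes in estimation, regularisation, computer-assisted proofs and learning. arXiv:2110.15734, 2021.

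[3] H. Boche, A. Fono and G. Kutyniok. Limitations of deep learning for inverse problems on digital hardware. arXiv:2202.13490, 2022.

[4] V. Brattka, G. Gherardi and R. Hölzl. Probabilistic computability and choice. *Information and Computation*, 242, 2015. arXiv:1312.7305.

[5] M. J. Colbrook, V. Antun and A. C. Hansen. The difficulty of computing stable and accurate neural networks: On the barriers of deep learning and Smale's 18th problem. *Proc. Natl. Acad. Sci. USA*, 119(12):e2107151119, 2022.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] L. E. Gazdag, V. Antun and A. C. Hansen. Instability in deep learning – When algorithms cannot compute uncertainty quantifications for neural networks. Statement numbers and all comments above refer to the preprint version.

[8] L. E. Gazdag and A. C. Hansen. Generalised hardness of approximation and the SCI hierarchy – On determining the boundaries of training algorithms in AI. Preprint, 2023.

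[9] P. Hertling. Topological complexity with continuous operations. *Journal of Complexity*, 12:315–338, 1996.

[10] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 25:1998–2017, 1997.

[11] Y. Lee, H. Boche and G. Kutyniok. Computability of optimizers. arXiv:2301.06148, 2023.

[12] M. Mirman, M. Baader and M. Vechev. The fundamental limits of neural networks for interval certified robustness. *Transactions on Machine Learning Research*, 2022.

[13] L. Oala, C. Heiß, J. Macdonald, M. März, W. Samek and G. Kutyniok. Interval neural networks: Uncertainty scores. arXiv:2003.11566, 2020.

[14] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[15] Z. Wang, A. Albarghouthi, G. Prakriya and S. Jha. Interval universal approximation for neural networks. *Proc. ACM Program. Lang.*, 6(POPL), 2022.
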